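# Convex Elicitation Complexity of Bayes Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frongillo and Kash showed that the Bayes risk of a loss eliciting a property of dimension and complexity $k$ has elicitation complexity $k$ or $k+1$. They assume that the property and the Bayes risk together belong to the class of admissible reports. For convex losses this assumption can fail, as it does for expected shortfall, and we remove it. If reports may be confined to a convex set, $k+1$ dimensions always suffice. If the loss must be convex on all of Euclidean space, then under a mild growth condition the complexity is $k$, $k+1$ or $k+2$, and all three values occur for every $k$. We also find the exact complexity of every average of quantiles with piecewise constant weights. In particular, expected shortfall has convex elicitation complexity three on the real line and two on every smaller interval, which settles a conjecture of Finocchiaro, Frongillo and Waggoner.

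## 1. Introduction

Many statistics are estimated by minimizing an average loss. Others, such as the variance and expected shortfall, minimize no expected loss (Osband, 1985; Gneiting, 2011), and must be computed from a vector that does. The least dimension of such a vector is the elicitation complexity of the statistic (Lambert et al., 2008; Frongillo and Kash, 2021).

The central general result concerns the Bayes risk $\underline L$, the minimal expected value of a loss $L$. Extending Fissler and Ziegel (2016), Frongillo and Kash (2021, Theorem 1) prove the following for any class $\mathcal C$ of properties. If $L$ elicits an $\mathbb R^k$-valued property $\Gamma$ of complexity $k$ with respect to $\mathcal C$, and if $(\underline L,\Gamma)\in\mathcal C$, then $\underline L$ has complexity $k$ or $k+1$. For optimization, one wants $\mathcal C$ to consist of properties elicited by convex losses. They verify the hypothesis $(\underline L,\Gamma)\in\mathcal C$ for smooth, bounded losses with enough curvature, and leave general convex losses open.

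The hypothesis is a real obstacle. No convex loss elicits the pair formed by a quantile and expected shortfall (Fissler, 2017, Proposition 4.2.31). Regression methods therefore either solve a nonconvex problem (Dimitriadis and Bayer, 2019) or proceed in two stages (He et al., 2022). The closest work to ours is that of Finocchiaro et al. (2021), who build on Ramaswamy and Agarwal (2016) to prove lower bounds for convex losses on $\mathbb R^d$. They obtain $d\ge2$ for expected shortfall and conjecture $d\ge3$. We know of no earlier finite upper bound for this problem. Their method examines one level set at a time and cannot give more than two here. An argument comparing different level sets was recently used by Jia (2026) to find the complexity of central moments with respect to identifiable properties.

We make three contributions. First, we prove upper bounds for convex losses without the hypothesis on $(\underline L,\Gamma)$, and without smoothness or curvature (§2.3, §5.1). Second, we show that unconstrained convex losses can need $k+2$ dimensions, with no regularity assumed of the link (§5.2). Third, we compute exact complexities for a family of risk measures (§2.4, §3). This determines on which intervals the conjecture holds, and supplies the lower bound for range value at risk that Frongillo and Kash (2021, §3.4) ask for.

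## 2. Setting and Main Result

### 2.1. Preliminaries

Let $\mathcal P$ be a convex set of distributions on an outcome space $\mathcal Y$. A *loss* is a function $L:\mathcal A\times\mathcal Y\to\mathbb R$ such that each $L(a,\cdot)$ is $\mathcal P$-integrable, that is, integrable under every $p\in\mathcal P$. Write
$$L(a,p)=\mathbb E_pL(a,Y),\qquad \Gamma_L(p)=\operatorname*{argmin}_aL(a,p),\qquad \underline L(p)=\min_aL(a,p).$$
We always require $\Gamma_L(p)\ne\emptyset$. The loss *elicits* a property $\Gamma:\mathcal P\to\mathcal A$ if $\Gamma_L(p)=\{\Gamma(p)\}$ for all $p$. It *indirectly elicits* a property $\gamma$ if some map $\psi$, the link, satisfies $\psi(a)=\gamma(p)$ whenever $a\in\Gamma_L(p)$.

### 2.2. Convex Elicitation Complexity

**Definition 1.** A loss is *convex of dimension $k$* if $\mathcal A\subseteq\mathbb R^k$ is open and convex and every $L(\cdot,y)$ is convex. It is *unconstrained* if $\mathcal A=\mathbb R^k$.

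**Definition 2.** The complexity $\mathrm{elic}_{\rm dom}(\gamma)$ is the least dimension of a convex loss that indirectly elicits $\gamma$. The complexity $\mathrm{elic}_{\rm cvx}(\gamma)$ is the least dimension of an unconstrained one.

The second notion is that of Finocchiaro et al. (2021). It is the relevant one when reports come from a model whose output is unrestricted, such as a linear model.

We also use the complexity $\mathrm{elic}_{\mathcal I}$ of Frongillo and Kash (2021). It is the least $d$ such that $\gamma$ is a function of an elicitable and identifiable property $\hat\Gamma:\mathcal P\to\mathbb R^d$. Identifiable means that each nonempty level set of $\hat\Gamma$ has the form
$$\ker V=\{p\in\mathcal P:\mathbb E_pV=0\}$$
for some $\mathcal P$-integrable $V:\mathcal Y\to\mathbb R^d$.

### 2.3. Main Result

For unconstrained losses we need some control of tangent planes. For $K\subseteq\mathbb R^k$, put
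$$N_L(K,y)=\sup\{\|g\|+|L(a,y)-g\cdot a| : a\in K,\ g\in\partial L(a,y)\}.$$

**Condition 1.** There are a $\mathcal P$-integrable $w\ge0$, nonempty open sets $K_n\subseteq\mathbb R^k$ and constants $C_n\ge0$, for $n\ge1$, such that $N_L(K_n,\cdot)\le w+C_n$, and $\Gamma_L(p)\subseteq K_n$ whenever $\mathbb E_pw\le n$.

The condition is automatic when the elicited property is bounded, as it is in all the convex classes of Frongillo and Kash. It also holds for the pinball loss under finite means, and for asymmetric squared loss under finite variances (Appendix A).

**Theorem 1.** *Let $L$ be a convex loss of dimension $k$ eliciting $\Gamma$.*

1. *We have $\mathrm{elic}_{\rm dom}(\Gamma)\le\mathrm{elic}_{\rm dom}(\underline L)\le k+1$.*
2. *If $L$ is unconstrained and satisfies Condition 1, then $\mathrm{elic}_{\rm cvx}(\Gamma)\le\mathrm{elic}_{\rm cvx}(\underline L)\le k+2$.*
3. *For every $k\ge1$, each of $k$, $k+1$ and $k+2$ equals $\mathrm{elic}_{\rm cvx}(\underline L)$ for some $\mathcal P$ and some $L$ as in part 2 with $\mathrm{elic}_{\rm cvx}(\Gamma)=k$.*

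*Both upper bounds also hold for real linear combinations of Bayes risks of such losses, with $k$ the sum of the dimensions, and neither requires unique minimizers.*

The left-hand inequalities follow from the argument of Frongillo and Kash (2021, Theorem 4). The new content lies in the upper bounds and in the value $k+2$.

### 2.4. Averages of Quantiles

Sharpness comes from a family for which we can give a complete answer. Let $\mathcal Y=\mathbb R$, assume finite means, and write $q_\beta$ for the $\beta$-quantile. Fix $k\ge1$, levels $0=\alpha_0<\alpha_1<\dots<\alpha_{k+1}=1$, and reals $c_0,\dots,c_k$ with $\delta_i:=c_i-c_{i-1}\ne0$ for $1\le i\le k$. Define
$$\rho(p)=\sum_{j=0}^kc_j\int_{\alpha_j}^{\alpha_{j+1}}q_\beta(p)\,d\beta. \tag{1}$$
Let $h$ be the continuous function on $[0,1]$ with $h(0)=0$ and slope $c_j$ on $(\alpha_j,\alpha_{j+1})$.

**Definition 3.** The functional $\rho$ is *internal* if $c_0=c_k=0$ and all values of $h$ lie between $0$ and $h(1)$.

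For an open interval $I$, let $\mathcal P_I$ be the set of distributions on $I$ with finite mean and a continuous positive density.

**Condition 2.** A convex set $\mathcal P\subseteq\mathcal P_I$ is *rich on $I$* if every $\mathcal P$-integrable $f$ with $\mathbb E_pf\ge0$ for all $p\in\mathcal P$ is nonnegative almost everywhere on $I$.

The set $\mathcal P_I$ is rich on $I$, and the finite Gaussian mixtures are rich on $\mathbb R$ (Appendix A).

**Theorem 2.** *Let $\mathcal P$ consist of distributions with finite mean and contain a set that is rich on $\mathbb R$. Then $\mathrm{elic}_{\rm dom}(\rho)=k+1$, and*
$$\mathrm{elic}_{\rm cvx}(\rho)=\begin{cases}k+1&\text{if $\rho$ is internal,}\\ k+2&\text{otherwise.}\end{cases}$$

## 3. Examples and Applications

### 3.1. Expected Shortfall and Spectral Risk Measures

Spectral risk measures of the form (1) have $0\le c_0<\dots<c_k$ and $h(1)=1$, so they are never internal. Their complexity depends on the range of the outcome, as we show in Appendix B.

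**Corollary 1.** *Let $\rho$ be such a spectral risk measure and let $\mathcal P$ be rich on $I$. Then $\mathrm{elic}_{\rm cvx}(\rho)=k+2$ if $I=\mathbb R$, and $\mathrm{elic}_{\rm cvx}(\rho)=k+1$ otherwise.*

Expected shortfall, $\mathrm{ES}_\alpha=(1-\alpha)^{-1}\int_\alpha^1q_\beta\,d\beta$, has $k=1$. The lower-tail version is obtained by replacing $Y$ with $-Y$. Thus the conjecture $\mathrm{elic}_{\rm cvx}(\mathrm{ES}_\alpha)\ge3$ of Finocchiaro et al. (2021) holds with equality on the line, and fails on half-lines and bounded intervals. Since $\mathrm{elic}_{\mathcal I}(\mathrm{ES}_\alpha)=2$, convex and identifiable complexity differ.

A convex loss on $\mathbb R^3$ and its link are
$$F((b,s,v),y)=(1-\alpha)b+(sy-b)_+-(s+v)y_++\tfrac12(s-1)^2+\tfrac12v^2,\qquad \psi=\frac{1+v-s}{1-\alpha}. \tag{2}$$
With linear models for $b$, $s$ and $v$, empirical risk minimization is a single convex quadratic program. The quantile is $b/s$, so this is a different model from one that is linear in the quantile.

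### 3.2. Range Value at Risk

For $0<\alpha_1<\alpha_2<1$, range value at risk is $\mathrm{RVaR}=(\alpha_2-\alpha_1)^{-1}\int_{\alpha_1}^{\alpha_2}q_\beta\,d\beta$. It is internal, with $k=2$. Fissler and Ziegel (2021) proved $\mathrm{elic}_{\mathcal I}(\mathrm{RVaR})\le3$. Theorem 2 and Proposition 1 below show that this bound is sharp and can be attained by a convex loss.

**Corollary 2.** *If $\mathcal P$ is rich on $\mathbb R$, then $\mathrm{elic}_{\mathcal I}(\mathrm{RVaR})=\mathrm{elic}_{\rm cvx}(\mathrm{RVaR})=3$.*

### 3.3. Measures of Dispersion

The mean absolute deviation about the median is (1) with $\alpha_1=1/2$ and $(c_0,c_1)=(-1,1)$. It has $\mathrm{elic}_{\rm cvx}=3$ on Gaussian mixtures, whereas two dimensions suffice for the variance.

The variantile is the Bayes risk of asymmetric squared loss. Frongillo and Kash give a convex loss for it when outcomes are bounded. Theorem 1 gives $\mathrm{elic}_{\rm dom}\le2$ and $\mathrm{elic}_{\rm cvx}\le3$ on all distributions with finite variance.

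## 4. Basic Complexity Results

In this section $\mathcal P$ is rich on $I$, and functions equal almost everywhere on $I$ are identified.

### 4.1. Subgradients and Flats

Let $F$ be a convex loss of dimension $d$. A *selection at $u$* is a measurable $V:I\to\mathbb R^d$ with $V(y)\in\partial F(u,y)$ for almost every $y$. Selections are $\mathcal P$-integrable, because their coordinates lie between difference quotients of $F$. For a convex integrand that is integrable on an open set, subdifferentiation commutes with expectation (Ioffe and Tikhomirov, 1969):
$$\partial F(u,p)=\{\mathbb E_pV: V\text{ is a selection at }u\}. \tag{3}$$
The following immediate consequence of (3) is due to Finocchiaro et al. (2021).

**Lemma 1.** *We have $u\in\Gamma_F(p)$ if and only if $p\in\ker V$ for some selection $V$ at $u$. Hence any property indirectly elicited by $F$ is constant on $\ker V$, for every selection $V$.*

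**Lemma 2.** *Let $V:I\to\mathbb R^d$ and $f:I\to\mathbb R$ be $\mathcal P$-integrable, with $\emptyset\ne\ker V\subseteq\ker f$. Then $f$ is a linear combination of the coordinates of $V$.*

*Proof.* Let $Z=(V,f)$, let $C=\{\mathbb E_pZ:p\in\mathcal P\}$, and let $S$ be the span of $C$. The set $C$ is convex and contains $0$. Suppose $0$ is not interior to $C$ relative to $S$. Then some nonzero $\xi\in S$ is nonnegative on $C$, so $\xi\cdot Z\ge0$ by richness. This function has mean zero under any $p\in\ker V$, so it vanishes. Thus $\xi\perp S$, a contradiction.

It follows that $(0,\dots,0,1)\notin S$, since otherwise a small positive multiple would lie in $C$. So some vector $(\xi',1)$ is orthogonal to $S$, and richness gives $\xi'\cdot V+f=0$. ∎

### 4.2. Recovering the Quantiles

Put
$$\ell_i(a,y)=(1-\alpha_i)a+(y-a)_+,\qquad \Lambda(a,y)=c_0y+\sum_{i=1}^k\delta_i\ell_i(a_i,y).$$
For any $p$ with finite mean, the minimizers of $\ell_i(\cdot,p)$ are the $\alpha_i$-quantiles, and $\underline\ell_i(p)=\int_{\alpha_i}^1q_\beta(p)\,d\beta$ (Rockafellar and Uryasev, 2002). With $q=(q_{\alpha_1},\dots,q_{\alpha_k})$, we get
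$$\rho(p)=c_0\mathbb E_pY+\sum_i\delta_i\underline\ell_i(p)=\Lambda(q(p),p). \tag{4}$$

Let $T(p)=(q(p),\rho(p))$. Distribution functions in $\mathcal P$ are continuous and strictly increasing on $I$, so $T$ is continuous in the weights of any finite mixture. For $\theta=(a,r)$ with $a_1<\dots<a_k$ in $I$, define
$$W_\theta(y)=\big(\mathbb 1\{y\le a_1\}-\alpha_1,\ \dots,\ \mathbb 1\{y\le a_k\}-\alpha_k,\ \Lambda(a,y)-r\big).$$
Then $\mathbb E_pW_\theta=0$ if and only if $T(p)=\theta$. The coordinates of $W_\theta$ are linearly independent, since the first $k$ jump at distinct points and the last is continuous and nonzero.

When the $\delta_i$ have mixed signs, $\rho$ need not be concave, and the usual argument for recovering $q$ from a surrogate report is unavailable. We count kinks instead.

**Lemma 3.** *Let $V:I\to\mathbb R^d$ be $\mathcal P$-integrable, let $\rho$ be constant on $\ker V$, and let $p\in\ker V$. Then $d\ge k+1$. If $d=k+1$, then $V=BW_{T(p)}$ for an invertible matrix $B$.*

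*Proof.* Let $r$ be the constant value. Take $p'\in\ker V$ and put $p_\tau=(1-\tau)p+\tau p'$. Optimality of the quantiles gives
$$\ell_i(q_{\alpha_i}(p_\tau),p'-p)\le\frac{\underline\ell_i(p_\tau)-\underline\ell_i(p)}{\tau}\le\ell_i(q_{\alpha_i}(p),p'-p).$$
By (4), the right derivative of $\rho(p_\tau)$ at $0$ is therefore $\Lambda(q(p),p')-r$, and this must vanish. By Lemma 2, $\Lambda(q(p),\cdot)-r$ lies in the span of the coordinates of $V$. The same holds for every member of $\ker V$ in place of $p$.

These continuous piecewise linear functions thus span a finite-dimensional space. All their kinks are among the finitely many kinks of a basis chosen from them. The kinks of $\Lambda(a,\cdot)$ are exactly $a_1,\dots,a_k$, so $q$ takes finitely many values on $\ker V$. As $\ker V$ is convex and $q$ is continuous along segments, $q$ is constant there. Lemma 2 now places all $k+1$ coordinates of $W_{T(p)}$ in the span, and both claims follow. ∎

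**Proposition 1.** *If $\mathcal P$ is rich on $I$, then $\mathrm{elic}_{\mathcal I}(\rho)$, $\mathrm{elic}_{\rm dom}(\rho)$ and $\mathrm{elic}_{\rm cvx}(\rho)$ are all at least $k+1$.*

*Proof.* Apply Lemma 3 to a level set of an identifiable property, or to a selection given by Lemma 1. ∎

### 4.3. The Range of $T$

Now let $I=\mathbb R$, and put $\pi_j=\alpha_{j+1}-\alpha_j$. Say that $\mathbf y=(y_0,\dots,y_k)$ *interlaces* $a$ if $y_0<a_1<y_1<\dots<a_k<y_k$. Set
$$z(\mathbf y)=\sum_j\pi_jc_jy_j,\qquad \Theta=\{(a,z(\mathbf y)):\mathbf y\text{ interlaces }a\}.$$
The set $\Theta\subseteq\mathbb R^{k+1}$ is an open convex cone, being the image of one under a linear surjection. Direct substitution shows that, when $\mathbf y$ interlaces $a$,
$$\sum_j\pi_jW_{(a,r)}(y_j)=(0,\dots,0,\,z(\mathbf y)-r). \tag{5}$$

**Lemma 4.** *We have $T(\mathcal P)=\Theta$. For each $\theta\in\Theta$ there are $p_0,\dots,p_{k+1}\in\mathcal P$ such that $0$ is interior to the simplex with vertices $\mathbb E_{p_l}W_\theta$.*

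*Proof.* Given $p$, the conditional means on the $k+1$ intervals cut out by $q(p)$ interlace $q(p)$, and they have $z(\mathbf y)=\rho(p)$. So $T(\mathcal P)\subseteq\Theta$.

Let $\theta=(a,z(\mathbf y))\in\Theta$. It remains to show that $0$ is interior to the convex set $\{\mathbb E_pW_\theta:p\in\mathcal P\}$. If not, separation and richness give $\xi\ne0$ with $\xi\cdot W_\theta\ge0$ almost everywhere. This function is affine, hence nonnegative, on each open interval cut out by $a$. By (5) it vanishes at each $y_j$, so it vanishes on each interval. This contradicts linear independence. ∎

## 5. Eliciting the Bayes Risk with Convex Losses

### 5.1. Upper Bounds

Any linear combination of Bayes risks can be written as $\gamma=\underline L_1-\underline L_2$, by adding the losses of each sign in separate variables. Let $k_1,k_2\ge0$ be the dimensions of $L_1,L_2$, and write $\eta(s)=s\log s$.

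**Proposition 2.** *If $L_1,L_2$ are convex losses on $\mathcal A_1,\mathcal A_2$, then*
$$F((s,b_1,b_2),y)=sL_1\Big(\frac{b_1}s,y\Big)+(1-s)L_2\Big(\frac{b_2}{1-s},y\Big)+\eta(s)+\eta(1-s) \tag{6}$$
*is a convex loss on $\{0<s<1,\ b_1\in s\mathcal A_1,\ b_2\in(1-s)\mathcal A_2\}$. Its minimizers under $p$ are given by $s=1/(1+e^{\gamma(p)})$, $b_1\in s\Gamma_{L_1}(p)$ and $b_2\in(1-s)\Gamma_{L_2}(p)$.*

*Proof.* The domain is open and convex. The first two terms are perspectives of convex functions, hence convex. Minimizing over $b_1,b_2$ leaves $\underline L_2(p)+s\gamma(p)+\eta(s)+\eta(1-s)$, whose unique minimizer is the stated $s$. ∎

Loss (6) is a loss of Frongillo and Kash (2021, Theorems 1 and 2) in new coordinates. Perspectives are a familiar way to make joint estimation of location and scale convex (Huber, 1981; Städler et al., 2010; Combettes and Müller, 2020), and Taylor (2019) estimates expected shortfall as a scale parameter.

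The slope of (6) is infinite at the boundary, so it has no finite convex extension. Our unconstrained losses will agree with a perspective only near the minimizers, which is enough.

**Lemma 5.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and let $O$ be open. If the set $M$ of minimizers of $f|_O$ is nonempty and closed in $\mathbb R^d$, then $M=\operatorname{argmin}f$.*

*Proof.* Local minimizers are global, so $M=O\cap\operatorname{argmin}f$. This set is both open and closed in the connected set $\operatorname{argmin}f$. ∎

**Lemma 6.** *Let $L$ be an unconstrained convex loss of dimension $k$ with $\underline L\le0$. Suppose Condition 1 holds with "$-\underline L(p)\le n$" in place of "$\mathbb E_pw\le n$". Then $\mathrm{elic}_{\rm cvx}(\underline L)\le k+1$.*

*Proof.* Choose a differentiable $G:\mathbb R\to\mathbb R$ such that $G'$ is an increasing bijection onto $(0,\infty)$ and $G(n-2)\ge n(C_n+n)$ for all $n\ge1$. For $(s,b)\in\mathbb R\times\mathbb R^k$, define
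$$P_n(s,b,y)=\sup\{g\cdot b+s(L(a,y)-g\cdot a):a\in K_n\cap\mathbb Q^k,\ g\in\partial L(a,y)\},$$
$$\phi_n(s)=\max_{n-2\le x\le n+1}\{sx-G(x)\},\qquad F=\sup_{n\ge1}\,(P_n+\phi_n).$$
The function $F$ is convex in $(s,b)$. It is measurable in $y$, because the supremum over $g$ equals $sL(a,y)$ plus a directional derivative of $L(\cdot,y)$, and the remaining suprema are countable. With $\kappa=\max(|s|,\|b\|)$,
$$|P_n|\le\kappa(w+C_n),\qquad \phi_n(s)\le\kappa(n+1)-n(C_n+n).$$
Hence $|F|$ is at most $\kappa w$ plus a constant depending on $(s,b)$, so $F$ is finite and $\mathcal P$-integrable.

Let $s>0$. The subgradient inequality gives $P_n\le sL(b/s,y)$. Equality holds if $b/s\in K_n$, as one sees by letting $a\to b/s$. Also $\phi_n(s)\le G^*(s):=\sup_x\{sx-G(x)\}$, with equality if $s\in G'((n-2,n+1))$. So $F=sL(b/s,y)+G^*(s)$ on the open set
$$O_n=\{(s,sa):s\in G'((n-2,n+1)),\ a\in K_n\}.$$

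Given $p$, let $x=-\underline L(p)$ and choose $n\ge1$ with $x\in[n-1,n]$. On $O_n$,
$$F((s,b),p)\ge-sx+G^*(s)\ge-G(x),$$
with equality throughout exactly when $s=G'(x)$ and $b\in s\Gamma_L(p)$. These points form a nonempty closed set contained in $O_n$. By Lemma 5 they are all the minimizers, and $-(G')^{-1}(s)$ is a link. ∎

In particular, $k+1$ dimensions suffice if the minimizers of $L$ are uniformly bounded and $\underline L$ is bounded above: subtract a constant and use Appendix A. In general we subtract a function of $y$, at the cost of one more dimension.

**Proposition 3.** *If $L_1,L_2$ are unconstrained convex losses satisfying Condition 1, then $\mathrm{elic}_{\rm cvx}(\underline L_1-\underline L_2)\le k_1+k_2+2$.*

*Proof.* Let $w_1,w_2$ be the functions in Condition 1. Put
$$v=w_1+w_2+|L_1(0,\cdot)|+|L_2(0,\cdot)|,\qquad L_j'=L_j-v.$$
The minimizers are unchanged, and $-\underline L_j'(p)\ge\mathbb E_pv-L_j(0,p)\ge\mathbb E_pw_j\ge0$. Thus Lemma 6 applies to $L_j'$, with $w_j+v$ in place of $w$. Add the two resulting losses in separate variables. The minimizers determine $\underline L_1'-\underline L_2'=\underline L_1-\underline L_2$. ∎

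For internal functionals the extra dimension can be saved. We attach each singular term of (6) to a branch of the loss that is inactive near the singularity.

**Proposition 4.** *If $\rho$ is internal and all members of $\mathcal P$ have finite mean, then $\mathrm{elic}_{\rm cvx}(\rho)\le k+1$.*

*Proof.* Necessarily $k\ge2$ and $h(1)\ne0$. Rescale $\rho$ so that $h(1)=1$. Let $\bar y_j$ be the average of $q_\beta(p)$ over $(\alpha_j,\alpha_{j+1})$. Summation by parts gives
$$\rho(p)=\bar y_1+\sum_{j=2}^{k-1}(1-h(\alpha_j))(\bar y_j-\bar y_{j-1})\in[\bar y_1,\bar y_{k-1}].$$
Hence $a_1\le\rho(p)\le a_k$ for any choice of $\alpha_i$-quantiles $a_i$.

Put $s_i=\delta_is$ if $\delta_i>0$, and $s_i=|\delta_i|(1-s)$ otherwise. Apply Proposition 2 to (4). After rescaling coordinates, the loss is
$$F_0=\sum_i\ell_i(b_i,s_iy)+\eta(s)+\eta(1-s).$$
Write $a_i=b_i/s_i$ and $r=\log((1-s)/s)$. The minimizers are the points where $r=\rho(p)$ and each $a_i$ is an $\alpha_i$-quantile. They form a compact subset of the open set
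$$O=\{0<s<1,\ a_1-1<r<a_k+1\}.$$

Change variables to $u_1=b_1-\eta(1-s)/\alpha_1$, $u_k=b_k+\eta(s)/(1-\alpha_k)$, and $u_i=b_i$ for the other $i$. Then
$$\begin{aligned}F_0={}&\max\Big\{(1-\alpha_1)u_1+\frac{\eta(1-s)}{\alpha_1},\ s_1y-\alpha_1u_1\Big\}+\sum_{1<i<k}\ell_i(u_i,s_iy)\\&+\max\Big\{(1-\alpha_k)u_k,\ s_ky-\alpha_ku_k+\frac{\eta(s)}{1-\alpha_k}\Big\}.\end{aligned}$$
Let $\varepsilon_y=1/(1+e^{|y|+1})$. Let $\eta_y$ equal $\eta$ on $[\varepsilon_y,\infty)$, continued to the left by its tangent line, whose slope is $O(1+|y|)$. Replacing $\eta$ by $\eta_y$ in the display gives a function $F$ that is convex on $\mathbb R^{k+1}$ and $\mathcal P$-integrable.

We claim that $F=F_0$ on $O$. If $y\le a_k$, the last maximum is attained by its first entry, and lowering $\eta$ to $\eta_y$ changes nothing. If $y>a_k$, then $r<|y|+1$, so $s>\varepsilon_y$ and $\eta_y(s)=\eta(s)$. Likewise, the first maximum is attained by its second entry unless $y<a_1$. In that case $-r<|y|+1$, so $1-s>\varepsilon_y$. Lemma 5 completes the proof. ∎

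### 5.2. Lower Bound

**Theorem 3.** *If $\mathcal P$ is rich on $\mathbb R$ and $\rho$ is not internal, then $\mathrm{elic}_{\rm cvx}(\rho)\ge k+2$.*

By Proposition 1 we need only exclude dimension $k+1$. So let $F$ be a convex loss on $\mathbb R^{k+1}$ that indirectly elicits $\rho$, and put $\Omega=\bigcup_p\Gamma_F(p)$. We will show that one linear coordinate of the report determines $\rho$. This coordinate stays bounded as $\rho\to\infty$, while the slope of $F$ along it does not, and a finite convex function cannot behave in this way.

The first step is a form of Osband's principle (Osband, 1985; Fissler and Ziegel, 2016) in which differentiability is a conclusion.

**Lemma 7.** *The set $\Omega$ is open. There are a continuous surjection $u\mapsto\theta(u)=(a(u),r(u))$ from $\Omega$ onto $\Theta$, and invertible matrices $B(u)$ depending continuously on $u$, such that $B(u)W_{\theta(u)}$ is the only selection at $u$. The fibres $U(\theta)=\{u:\theta(u)=\theta\}$ are compact, convex and upper semicontinuous in $\theta$. The union of the fibres over any connected subset of $\Theta$ is connected.*

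*Proof.* Let $u\in\Gamma_F(p)$ and $\theta=T(p)$. Lemmas 1 and 3 give a selection $V=BW_\theta$ with $B$ invertible. Take $p_0,\dots,p_{k+1}$ from Lemma 4, so that $0$ is interior to the simplex with vertices $\mathbb E_{p_l}V$. Under small perturbations of the vertices, the barycentric coordinates of $0$ stay positive and vary continuously.

*Uniqueness.* Let $V'$ be another selection at $u$, and let $E$ be measurable. For small $\varepsilon>0$, the selection $V+\varepsilon\mathbb 1_E(V'-V)$ has mean zero under some mixture of the $p_l$. By Lemmas 1 and 3, it is piecewise affine with finitely many pieces, up to a null set. Hence so is $\mathbb 1_E(V'-V)$, for every $E$.

In particular $V'-V$ is piecewise affine. If it were nonzero throughout some interval, we would get a contradiction by taking $E$ to be a union of infinitely many separated subintervals. So $V'=V$.

By (3), each $F(\cdot,p')$ is now differentiable at $u$, with gradient $B\,\mathbb E_{p'}W_\theta$. Thus $u\in\Gamma_F(p')$ if and only if $T(p')=\theta$. This defines $\theta(u)$ and $B(u)$, and gives $U(T(p'))=\Gamma_F(p')$ for all $p'$. In particular the fibres are nonempty, closed and convex.

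*Openness and continuity.* As $u'\to u$, any subgradients $g_l\in\partial F(u',p_l)$ converge to $\mathbb E_{p_l}V$ (Rockafellar, 1970, Corollary 24.5.1). So, for $u'$ near $u$, some convex combination of the $g_l$ vanishes, and $u'$ is optimal for the corresponding mixture of the $p_l$. The weights converge to those of a mixture on which $T=\theta$. Hence $u'\in\Omega$ and $\theta(u')\to\theta$. The equations $g_l=B(u')\,\mathbb E_{p_l}W_{\theta(u')}$ then give $B(u')\to B$.

*Compactness.* For $u'\in U(\theta)$, the function $F(u',y)-F(u,y)-V(y)\cdot(u'-u)$ is nonnegative with $p$-mean zero, so it vanishes almost everywhere. Suppose $U(\theta)$ is unbounded. Then it contains a ray $u+\tau v$, $\tau\ge0$, along which $F(\cdot,p_l)$ is affine with slope $v\cdot\mathbb E_{p_l}V$. This slope is negative for some $l$, contradicting $\Gamma_F(p_l)\ne\emptyset$.

*Semicontinuity.* For $\theta'$ near $\theta$, let $\omega_l(\theta')$ be the barycentric coordinates of $0$ with respect to the points $\mathbb E_{p_l}W_{\theta'}$. Then $U(\theta')$ is the set of minimizers of $f_{\theta'}=\sum_l\omega_l(\theta')F(\cdot,p_l)$, and $f_{\theta'}\to f_\theta$ locally uniformly as $\theta'\to\theta$. On the compact boundary of the $\varepsilon$-neighbourhood of $U(\theta)$, we therefore have $f_{\theta'}>f_{\theta'}(u)$ for $\theta'$ close to $\theta$. By convexity, $U(\theta')$ lies in that neighbourhood.

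*Connectedness.* A separation of the union of the fibres over a set $S$ would place each fibre on one side. By semicontinuity it would induce a separation of $S$. ∎

Put $a_0=-\infty$, $a_{k+1}=\infty$, and
$$\Omega_j(y)=\{u\in\Omega:a_j(u)<y<a_{j+1}(u)\},\qquad 0\le j\le k.$$
By Lemma 7, these sets and $\Omega$ are open and connected. Let $\nu(u)\ne0$ be the last column of $B(u)$. The function $\Lambda(a,\cdot)$ has slope $c_j$ on $(a_j,a_{j+1})$, so there are continuous vector fields $m_j$ on $\Omega$ with $B(u)W_{\theta(u)}(y)=m_j(u)+c_jy\,\nu(u)$ for $u\in\Omega_j(y)$.

Call $y$ *good* if $B(u)W_{\theta(u)}(y)\in\partial F(u,y)$ for every $u$ in a fixed countable dense subset of $\Omega$. Almost every $y$ is good. For good $y$, continuity extends this inclusion to all of $\Omega_j(y)$. A convex function with a continuous field of subgradients on an open set is differentiable there. Together with (5), this gives, for good $y$,
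$$\nabla F(u,y)=m_j(u)+c_jy\,\nu(u)\quad\text{on }\Omega_j(y),\qquad \sum_j\pi_jm_j=-r\nu\quad\text{on }\Omega. \tag{7}$$

The next lemma shows that the level sets of $r(u)$ are parallel. That convexity of a function restricts the arrangement of its level sets goes back to de Finetti (1949). The monotonicity estimate in Step 2 is of the same kind as one in Jia (2026, Lemma 7).

**Lemma 8.** *After multiplying $F$ by a positive constant, there is a unit vector $e$ with the following properties.*

*(a) The interval $D(r)=e\cdot U(a,r)$ does not depend on $a$. If $r<r'$, then $D(r)$ lies strictly to the left of $D(r')$.*

*(b) There are vectors $\bar m_j$ and continuous functions $\mu_j$ on the interval $e\cdot\Omega$ such that, with $t=e\cdot u$ and $y$ good,*
$$\nabla F(u,y)=\bar m_j+(\mu_j(t)-c_jy)\,e\quad\text{on }\Omega_j(y),\qquad\sum_j\pi_j\mu_j(t)=r(u)\quad\text{on }\Omega. \tag{8}$$

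*Proof.* *Step 1: a local dichotomy.* Fix $(a^0,r^0)\in\Theta$. Choose $\mathbf y^-,\mathbf y^+$ with good coordinates, both interlacing $a^0$, such that $z^\pm=z(\mathbf y^\pm)$ satisfy $z^-<r^0<z^+$. These conditions persist on an open neighbourhood $N\subseteq\Theta$ of $(a^0,r^0)$.

Take $u,u'$ with $\theta(u),\theta(u')\in N$. Put $\Delta=u'-u$, and use primes for values at $u'$. Define the affine function
$$S(z)=(z-r')\,\nu'\cdot\Delta-(z-r)\,\nu\cdot\Delta.$$
By (7),
$$S(z^\pm)=\sum_j\pi_j\big(\nabla F(u',y_j^\pm)-\nabla F(u,y_j^\pm)\big)\cdot\Delta,$$
and every summand is nonnegative by convexity. As $z^-<r'<z^+$, we get $S(r')=(r-r')\,\nu\cdot\Delta\ge0$.

If $S(r')=0$, then $S(z^\pm)=0$, so every summand vanishes. Each $F(\cdot,y_j^\pm)$ then meets at $u'$ its tangent plane taken at $u$, so its gradients at $u$ and $u'$ agree. Summing with weights $\pi_j$ gives $(z^\pm-r')\nu'=(z^\pm-r)\nu$. Hence $\nu'=\nu$ and $r'=r$, and then $m_j'=m_j$. We have shown that
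$$\text{either}\quad(r'-r)\,\nu\cdot\Delta<0,\quad\text{or}\quad(r',\nu',m_0',\dots,m_k')=(r,\nu,m_0,\dots,m_k). \tag{9}$$
The second alternative holds whenever $r'=r$. Since each slice $\{a:(a,r)\in\Theta\}$ is connected, $\nu$ and the $m_j$ depend on $u$ only through $r(u)$.

*Step 2: a fixed direction.* Fix $u\in\Omega$, and take $N$ and $\mathbf y^\pm$ for the point $\theta(u)$. Let $\Pi$ be the orthogonal projection onto $\nu(u)^\perp$, and let $X=\nabla F(\cdot,y_j^\pm)$. By (9), there is $\varepsilon>0$ such that $X(u+v)=X(u)$ for all $v\perp\nu(u)$ with $\|v\|\le\varepsilon$. Monotonicity of $X$ between $u+v$ and a point $u'$ near $u$ gives
$$(X(u')-X(u))\cdot v\le(X(u')-X(u))\cdot(u'-u).$$
Maximizing over $v$ and using continuity of $X$, we obtain
$$\Pi\,(X(u')-X(u))=o(\|u'-u\|). \tag{10}$$

By (7), $(z^+-z^-)\nu$ is a fixed linear combination of these fields $X$. So $\Pi\,\nu(u')=o(\|u'-u\|)$, which by continuity of $\nu$ means that $\nu/\|\nu\|$ has derivative zero at $u$. As $u$ was arbitrary and $\Omega$ is connected, $\nu=-\lambda e$ for a constant unit vector $e$ and a function $\lambda>0$.

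The projection $\Pi$ is therefore constant, and (10) says that $\Pi m_j$ has derivative zero. Thus $m_j=\bar m_j+\mu_je$ with $\bar m_j$ constant. By Step 1, $\lambda$ and $\mu_j$ are functions of $r$.

*Step 3: proof of (a).* Write $D(a,r)=e\cdot U(a,r)$, a compact interval. Let $(a,r),(a',r)\in N$. For $r'$ slightly above $r$, (9) gives $\max D(a,r)<\min D(a',r')$. Letting $r'\downarrow r$ and using semicontinuity, we get $\max D(a,r)\le\max D(a',r)$. By symmetry the maxima agree. Taking $r'\uparrow r$ shows in the same way that the minima agree.

So $D(a,r)$ is locally constant in $a$, hence independent of $a$. The ordering holds locally by (9), and then globally because the values of $r$ form an interval. In particular, $t=e\cdot u$ determines $r(u)$.

*Step 4: $\lambda$ is constant.* Suppose $(a,r),(a,r')\in\Theta$ with $r<r'$. Monotonicity of the gradient (7), together with (a), gives
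$$c_jy\,(\lambda(r')-\lambda(r))\le\mu_j(r')-\mu_j(r) \tag{11}$$
for good $y\in(a_j,a_{j+1})$, and so for all $y$ in that interval. The right side does not involve $a$. Note also that adding a constant $x$ to all coordinates of $a$ and $\mathbf y$ preserves interlacing and adds $xh(1)$ to $z(\mathbf y)$.

If $h(1)=0$, translating $a$ shows that (11) holds for every real $y$. Some $c_j$ is nonzero, so $\lambda(r')=\lambda(r)$. Thus $\lambda$ is locally constant, hence constant.

If $h(1)\ne0$, translation gives a point $(a,0)\in\Theta$. Let $r<r'$ and $z$ be arbitrary reals. Since $\Theta$ is an open cone, it contains $(xa,r)$, $(xa,r')$ and $(xa,z)$ for large $x$. Choose $\mathbf y$ interlacing $xa$ with $z(\mathbf y)=z$, and average (11) at the points $y_j$ with weights $\pi_j$. This bounds $z(\lambda(r')-\lambda(r))$ from above independently of $z$, so again $\lambda(r')=\lambda(r)$.

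Divide $F$ by $\lambda$. Each $\mu_j$ is continuous on the open set $\Omega$ and depends only on $t$, so it is a continuous function of $t$. Now (7) becomes (8). ∎

So far we have not used that $\rho$ is not internal. That assumption lets $r$ grow while chosen quantiles stay under control.

**Lemma 9.** *Suppose $\rho$ is not internal. After possibly replacing $\rho$ by $-\rho$, the following hold.*

*(a) There are an index $i$ with $\delta_i>0$ and a point $(b,1)\in\overline\Theta$ with $b_i=0$.*

*(b) For each $0\le j\le k$ there is $(b,1)\in\overline\Theta$ with $b_j\le0\le b_{j+1}$, where the conditions on $b_0$ and $b_{k+1}$ are void.*

*Proof.* The closure $\overline\Theta$ is a cone, and it contains $(b,z(\mathbf y))$ whenever $y_0\le b_1\le y_1\le\dots\le b_k\le y_k$.

Suppose first that $(c_0,c_k)\ne(0,0)$. If the $\delta_i$ take both signs, choose the sign of $\rho$ so that $c_k>0$ or $c_0<0$. Otherwise make all $\delta_i$ positive. Then $c_k>c_0$, so again $c_k>0$ or $c_0<0$. In both cases some $\delta_i$ is positive. Taking $\mathbf y=(0,\dots,0,1)$ or $(-1,0,\dots,0)$ shows that $b=0$ serves for both (a) and (b).

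Now suppose $c_0=c_k=0$. We can choose the sign so that $\min h<\min\{0,h(1)\}$. The minimum is attained at some $\alpha_i$ with $1\le i\le k$. There $c_{i-1}\le0\le c_i$, so $\delta_i>0$. Consider
$$y_l=\mathbb 1\{l\ge i\},\quad b_l=\mathbb 1\{l>i\},\quad z(\mathbf y)=h(1)-h(\alpha_i)>0,$$
and
$$y_l=-\mathbb 1\{l<i\},\quad b_l=-\mathbb 1\{l<i\},\quad z(\mathbf y)=-h(\alpha_i)>0.$$
After scaling, the first choice gives (a), and gives (b) for $j\le i$. The second gives (b) for $j\ge i$. ∎

*Proof of Theorem 3.* Choose the sign of $\rho$ as in Lemma 9, which does not affect the complexity, and normalize $F$ as in Lemma 8. Fix $(a,r_0)\in\Theta$. We use repeatedly that $\Theta+\overline\Theta\subseteq\Theta$.

Let $M_j$ be an antiderivative of $\mu_j$. For good $y$, integrating (8) over the connected set $\Omega_j(y)$ gives a constant $g_j(y)$ such that $F(u,y)=F_j(u,y)$ on that set, where
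$$F_j(u,y)=\bar m_j\cdot u+M_j(t)-c_jyt+g_j(y),\qquad t=e\cdot u.$$
The tangent plane inequality, taken at a point of $\Omega_j(y)$ with the same $t$, gives
$$F(u,y)\ge F_j(u,y)\qquad\text{whenever }e\cdot u\in e\cdot\Omega_j(y). \tag{12}$$

*The coordinate $t$ is bounded above on $\Omega$.* Take $i$ and $b$ from Lemma 9(a), noting that the coordinates of $b$ are nondecreasing. Let $a^\pm$ be $a$ with $a_i$ replaced by $a_i\pm\varepsilon$, where $\varepsilon$ is so small that $(a^\pm,r_0)\in\Theta$. Fix good points $y,y'$ with
$$a_i-\varepsilon<y<a_i<y'<a_i+\varepsilon.$$
Let $\tau\ge0$ and $t\in D(r_0+\tau)$. By Lemma 8(a), there are
$$u\in U(a+\tau b,\,r_0+\tau),\qquad u^\pm\in U(a^\pm+\tau b,\,r_0+\tau)$$
with $e\cdot u=e\cdot u^\pm=t$. Since $b_{i-1}\le b_i=0\le b_{i+1}$, we have
$$u\in\Omega_{i-1}(y)\cap\Omega_i(y'),\qquad u^-\in\Omega_i(y),\qquad u^+\in\Omega_{i-1}(y').$$
By (12), $F_{i-1}(u,y)\ge F_i(u,y)$ and $F_i(u,y')\ge F_{i-1}(u,y')$. Adding these inequalities cancels the terms in $\bar m$ and $M$, and leaves
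$$\delta_i(y'-y)\,t\le g_i(y')-g_{i-1}(y')-g_i(y)+g_{i-1}(y).$$
The right side does not depend on $\tau$, and $\delta_i(y'-y)>0$. With the ordering in Lemma 8(a), this shows that $t^*=\sup_{u\in\Omega}e\cdot u$ is finite.

*The contradiction.* By (8), $\sum_j\pi_j\mu_j=r$. So there is an index $j$ such that $\mu_j$, viewed as a function of $r$, is unbounded above on $[r_0,\infty)$. Take $b$ from Lemma 9(b) for this $j$, and fix a good $y\in(a_j,a_{j+1})$. For $\tau\ge0$, choose $u_\tau\in U(a+\tau b,\,r_0+\tau)$. Then $u_\tau\in\Omega_j(y)$, and $t_\tau=e\cdot u_\tau$ lies in $[t_0,t^*]$.

The function $f(u)=F(u,y)-\bar m_j\cdot u$ is finite and convex on $\mathbb R^{k+1}$. Its gradient at $u_\tau$ is $\kappa_\tau e$, where $\kappa_\tau=\mu_j(t_\tau)-c_jy$ is unbounded above. Let $u^*=(t^*+1)e$. Whenever $\kappa_\tau\ge0$, the tangent plane inequalities at $u_\tau$ and at $u_0$ give
$$f(u^*)\ge f(u_\tau)+\kappa_\tau\ge f(u_0)-|\kappa_0|(t^*-t_0)+\kappa_\tau.$$
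The right side is unbounded above, although $f(u^*)$ is finite. ∎

### 5.3. Proofs of the Main Results

*Proof of Theorem 2.* By (4), $\rho=\underline L_1-\underline L_2$ with $L_1=c_0y+\sum_{\delta_i>0}\delta_i\ell_i$ and $L_2=\sum_{\delta_i<0}|\delta_i|\ell_i$. These losses have total dimension $k$ and satisfy Condition 1. Propositions 2, 3 and 4 give the upper bounds. Restricting $\mathcal P$ cannot increase complexity, so Proposition 1 and Theorem 3 give the lower bounds. ∎

*Proof of Theorem 1.* The upper bounds, including those for linear combinations, are Propositions 2 and 3.

For the lower bounds, let $F$ indirectly elicit $\underline L$, and suppose $u\in\Gamma_F(p)\cap\Gamma_F(p')$. Then $u$ is also optimal for $\bar p=(p+p')/2$, so $\underline L(p)=\underline L(p')=\underline L(\bar p)$. It follows that $\Gamma(\bar p)$ minimizes both $L(\cdot,p)$ and $L(\cdot,p')$. Hence $\Gamma(p)=\Gamma(p')$, and $F$ indirectly elicits $\Gamma$.

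For part 3, first take $L=\Lambda$ for a spectral risk measure, so that $\Gamma=q$ and $\underline L=\rho$. Lemmas 1 and 2, applied to the $k$ independent functions $\mathbb 1\{y\le a_i\}-\alpha_i$, give $\mathrm{elic}_{\rm cvx}(q)=k$. By Corollary 1, $\mathrm{elic}_{\rm cvx}(\underline L)$ is $k+2$ on $\mathcal P_{\mathbb R}$ and $k+1$ on $\mathcal P_{(0,1)}$.

Next take $L(a,y)=\|a\|^2-2\sum_{i=1}^ka_iy^i$ on $\mathcal P_{(0,1)}$. This loss elicits the bounded vector $\Gamma$ of the first $k$ moments, which has complexity $k$ by the same two lemmas. Since $\underline L=-\|\Gamma\|^2$, its complexity is $k$ as well. ∎

## 6. Discussion and Open Questions

The bound $k+1$ of Frongillo and Kash survives the requirement of convexity when the report set may be chosen freely. When the loss must be finite on all of Euclidean space, the sharp bound under Condition 1 is $k+2$. Two questions remain open.

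*The growth condition.* We do not know whether Condition 1 can be dropped from Theorem 1. A test case is the Bayes risk of $|a-y|-|y|$ over all distributions on $\mathbb R$, with no moment assumption.

*Deciding between $k+1$ and $k+2$.* Theorem 2 decides this for the functionals (1), and its proof uses the piecewise linearity of $\Lambda$. We have no criterion for general losses. For example, we do not know whether two unconstrained dimensions suffice for the variantile on the line.

## Appendix A. Verifying the Conditions

*Condition 1.* The condition is preserved under positive multiples and under adding a $\mathcal P$-integrable function of $y$, by enlarging $w$ and the $C_n$. It is preserved under sums in separate variables, by adding the functions $w$ and the constants and taking products of the sets $K_n$.

Suppose all minimizers lie in $K=(-m,m)^k$, and let $Q=[-m-1,m+1]^k$. On $Q$, the function $L(\cdot,y)$ is at most its largest value at a vertex, and $L(a,y)\ge2L(0,y)-L(-a,y)$. So $\sup_Q|L(\cdot,y)|$ has a $\mathcal P$-integrable majorant. Subgradients at points of $K$ have norm at most twice this supremum. Hence $N_L(K,\cdot)$ has such a majorant too, and we may take $K_n=K$.

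For the pinball loss $\ell_i$, we have $N_{\ell_i}(\mathbb R,y)\le1+|y|$, so we may take $K_n=\mathbb R$.

For $L(a,y)=|\mathbb 1\{y\le a\}-\tau|(a-y)^2$ with $0<\tau<1$, comparison with $a=0$ shows that the minimizer satisfies $a^2\le C\,\mathbb E_pY^2$, where $C$ depends only on $\tau$. On a bounded set $K$, $N_L(K,y)$ is at most $2y^2$ plus a constant. So we may take $w=2y^2$ and $K_n=\{a:a^2<Cn\}$.

*Condition 2.* Let $\varphi$ be a continuous density with compact support in $I$, and let $p\in\mathcal P_I$. Then $(1-\varepsilon)\varphi+\varepsilon p\in\mathcal P_I$. Letting $\varepsilon\to0$ gives $\int f\varphi\ge0$ for every such $\varphi$, so $f\ge0$ almost everywhere.

For Gaussian mixtures, $\tilde f(y)=f(y)e^{-y^2}$ is Lebesgue integrable. The product of $e^{-y^2}$ and a Gaussian density is a positive multiple of a Gaussian density. Hence every Gaussian convolution of $\tilde f$ is nonnegative. These convolutions converge to $\tilde f$ in $L^1$ as the variance tends to zero, so $f\ge0$ almost everywhere.

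## Appendix B. Omitted Material from Section 3

*Proof of Corollary 1.* The case $I=\mathbb R$ follows from Theorem 2. Otherwise Proposition 1 gives the lower bound, and after a translation we may assume $I\subseteq(0,\infty)$ or $I\subseteq(-\infty,0)$.

The function $\Lambda$ is jointly convex and nondecreasing in its last argument. For $s>0$ and real $v$,
$$\min_b\mathbb E_p\Lambda(b,sY+v)=s\rho(p)+v.$$
If $I\subseteq(0,\infty)$, use the loss $\Lambda(b,\,e^{-v}y_++v)$, which is convex in $(b,v)\in\mathbb R^{k+1}$. Minimizing over $b$ leaves $e^{-v}\rho(p)+v$, so the optimal $v$ is $\log\rho(p)$.

If $I\subseteq(-\infty,0)$, use $\Lambda(b,\,sy+s^2/2)$, which is convex in $(b,s)\in\mathbb R^{k+1}$. On $\{s>0\}$ it has a unique minimizer, at which $s=-\rho(p)$. Lemma 5 shows that there are no other minimizers. ∎

*Verification of (2).* Put $x=\mathbb E_pY_+-(1-\alpha)\mathrm{ES}_\alpha(p)$. Evaluating the pinball loss at $0$ shows that $x\ge0$. The variable $v$ separates from the others, and its optimal value is $\mathbb E_pY_+$. For $s>0$, minimizing the remaining terms over $b$ leaves $-sx+(s-1)^2/2$, whose minimizer is $s=1+x>0$. By Lemma 5, every minimizer of (2) has these values of $s$ and $v$. Hence $1+v-s=(1-\alpha)\mathrm{ES}_\alpha(p)$. ∎
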